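# Subexponential Coordination of Convex Design Hierarchies with Bounded Interfaces

Claude

*Autonomous unpublished manuscript*

**Analytical target cascading coordinates a tree of design subproblems by exchanging targets and responses. Known high-accuracy bounds on the number of exchanges depend on conditioning or grow like a fixed power of the number of elements, hence exponentially with the depth of a branching hierarchy. It is proved that this growth is avoidable if every element shares at most a fixed number of variables and its achievable values form a compact convex set, scaled to the unit ball. For every $\delta>0$, a central coordinator brings $n$ such elements within $\epsilon$ of consistency, or detects infeasibility, in $O(n^\delta\log^2(2/\epsilon))$ cycles. Each element solves one subproblem per cycle, and the coordinator's own computation is not counted. If elements may share polylogarithmically many variables, there are hierarchies on which every process needs $n^{1/3-\delta}$ cycles at $\epsilon=1/n$.**

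## Nomenclature

$d$ = bound on the number of variables that an element shares
$H, I$ = entropy and mutual information
$J$ = depth of the cluster tree
$K_v$ = achievable set of element $v$
$k_S$ = kernel of cluster $S$
$m$ = bound on the number of children of a cluster
$n$ = number of elements
$P_v, Q_v$ = outer polytope and recorded responses of element $v$
$r$ = bound on the rank of a kernel
$s, t$ = price systems
$z, z_v$ = all shared variables, and those of element $v$
$\Delta$ = loss of a move
$\epsilon$ = consistency tolerance
$\pi_S$ = probability that a walk visits cluster $S$
$\Phi$ = supremum of the conflicts of all scenarios
$\omega$ = scenario
$|\cdot|$ = Euclidean norm

## I. Introduction

When a product is designed by many teams, the targets given to its parts must be revised until they are both achievable and mutually consistent. Each revision makes the teams repeat their optimization studies. Because the teams work concurrently, the duration of the process is governed by the number of revisions, called design cycles here.

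Analytical target cascading (ATC) formalizes this process for a tree of systems, subsystems, and components [1]. Michelena, Park, and Papalambros [2] analyzed its convergence by recursively splitting the hierarchy and nesting the resulting loops. They reported that few iterations were needed in practice, and named shorter design time and concurrency among the purposes of the method. Their analysis does not bound the number of cycles. This leaves a basic question: how much does hierarchical structure reduce the effort of coordination?

Later work reduced the observed cost through weight updates [3], augmented Lagrangians [4], and parallel approximations [5]. General guarantees for such splitting methods are polynomial in $1/\epsilon$ unless conditioning assumptions are made. The same is true of dual dynamic programming in fixed dimension [6].

Bounds that are logarithmic in $1/\epsilon$ and free of conditioning come from decomposable convex optimization. For $n$ elements of fixed dimension, Dong et al. [7] use $O(n\log(n/\epsilon))$ oracle calls, made sequentially, and Ghadiri et al. [8] give a weighted refinement. Interior-point methods take about $\sqrt n$ iterations, within which the elements can be examined concurrently [7]. Small treewidth has been used to make those iterations cheap [9], but not to reduce their number. For a hierarchy that branches at each of $N$ levels, $\sqrt n$ is still exponential in $N$.

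In this paper, the exponent $1/2$ is replaced by an arbitrarily small one for convex hierarchies in which each element shares a bounded number of variables. The number of cycles is therefore $2^{o(N)}\log^2(2/\epsilon)$. The result counts subproblem solutions only. The coordinator sees all responses, no efficient implementation of it is claimed, and the constants are very large.

A complementary lower bound shows that a fixed power of $n$ is unavoidable once elements share polylogarithmically many variables. In the classical lower bounds for parallel convex optimization [10, 11], the queried function has dimension polynomial in the number of rounds. Here the dimension of every element is polylogarithmic in that number.

Section II defines the problem and groups the elements into clusters. Section III proves a property of low-rank kernels on the cluster tree, which is the main new tool. Section IV builds the coordination process from it, and Sec. V gives the lower bound.

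## II. Design Target Problem and Design Cycles

### A. Assumptions and Definitions

1) The $n\ge2$ elements are the nodes of a tree. Each link carries one or more variables. In ATC these are the responses and linking variables of the child. The vector of all link variables is $z$. Its part on the links at element $v$ is $z_v$, which has at most $d$ components.

2) $K_v$ is the set of values of $z_v$ that element $v$ can realize with its local design variables, subject to its constraints. It is nonempty, compact, convex, and contained in the unit ball. The number of local variables is unrestricted.

3) The problem is to find $z$ such that

$$z_v\in K_v\quad\text{for all }v \tag{1}$$

For $0<\epsilon\le1$, a vector $z$ is *$\epsilon$-consistent* if $\operatorname{dist}(z_v,K_v)\le\epsilon$ for all $v$. Top-level targets are added in Sec. IV.C.

4) The coordinator knows the tree but not the sets $K_v$. In one *cycle* it sends a target to each element, and each element responds with the nearest point of $K_v$. Targets may depend arbitrarily on all earlier responses.

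### B. Clusters of the Hierarchy

The following is a standard use of tree separators.

*Lemma 1:* For every integer $g\ge1$ there is a rooted tree of sets of elements, called clusters, with these properties. The root contains all elements. The children of a cluster partition it and number at most $m=(d+1)^g$. The terminal clusters are single elements, all at depth $J=\lceil(2\log_2n+2)/g\rceil$. The links leaving any cluster carry at most $3d$ variables.

*Proof:* Consider a connected set with at least two elements and at most three outgoing links. Split it into one element $v$ and the at most $d$ components left by deleting $v$.

If there are at most two outgoing links, choose $v$ so that each component has at most half the elements. Each component then has at most three outgoing links. If there are three, choose the element common to the three paths joining their inner ends. Each component then has at most two.

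Sizes are thus halved at least every two splits. Let a single element be its own only child, and retain every $g$th generation. □

## III. Low-Rank Kernels on a Cluster Tree

### A. Statement

Fix integers $r,m\ge2$, and put $q=2m$ and $\eta=\log_qr$. In this section, logarithms and entropies have base $q$.

A *kernel system* consists of a finite set $\Omega$ and a rooted tree with at most $m$ children per node and all terminal nodes at depth $J$, together with the following data:

1) Each node $S$ has a nonnegative matrix $k_S(\omega',\omega)$ on $\Omega\times\Omega$ of rank at most $r$. The matrix of a nonterminal node is the sum of those of its children. At the root all entries are at most one.

2) For each nonterminal $S$ and each $\omega$ there is a *label* $Y_S(\omega)$. It is a probability vector on the children of $S$, obtained by normalizing nonnegative integers whose sum lies between $1$ and $q$.

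A label has at most $q^{2m}$ possible values, and its nonzero entries are at least $1/q$. Given $\omega$, the labels define a random walk down the tree. Let $\pi_S(\omega)$ be the probability that this walk, started at the root, visits $S$.

*Proposition:* There is a constant $C_0=C_0(r,m)\ge1$ with the following property. For every kernel system and every distribution $\nu$ on $\Omega$, there are sets $A_v\subseteq\{\omega:\nu(\omega)\pi_v(\omega)>0\}$, one for each terminal node and possibly empty, such that

$$\sum_v\sum_{\omega\in A_v}\nu(\omega)\pi_v(\omega)\ge\frac1{C_0r^{5J}} \tag{2}$$

$$k_v(\omega',\omega)\le C_0r^{5J}\pi_v(\omega)\qquad(\omega,\omega'\in A_v) \tag{3}$$

With $q^J$ in place of $r^{5J}$ the statement is trivial, and so we assume $\eta<1$. What matters is that the base $r^5$ does not depend on $m$.

The proof follows the walk while revealing information about $\omega$. Revealing all labels controls $k_S/\pi_S$, but it may shrink the set of remaining $\omega$ too much. Low rank allows most of this information to be discarded again.

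We use standard facts about entropy [12] and the following form of Auerbach's lemma.

*Lemma 2:* A linear space of functions on the support of a finite distribution has a basis $\phi_j$ with $\mathbb E|\phi_j|=1$ such that every $\phi=\sum_ja_j\phi_j$ satisfies $|a_j|\le\mathbb E|\phi|$.

*Proof:* Choose a basis of largest absolute determinant in the unit ball of the norm $\mathbb E|\cdot|$, and apply Cramer's rule. □

Write $k_S(\nu,\omega)=\sum_{\omega'}\nu(\omega')k_S(\omega',\omega)$. Apply Lemma 2 to the span of the functions $k_S(\cdot,\omega)$, and put $\psi=r^{-1}\sum_j|\phi_j|$. Because $k_S\ge0$,

$$\mathbb E_\nu\psi\le1,\qquad k_S(\omega',\omega)\le r\,\psi(\omega')\,k_S(\nu,\omega)\quad(\omega'\in\operatorname{supp}\nu) \tag{4}$$

### B. States and Moves

A *state* $(S,\nu,a)$ consists of a node, a distribution supported where $\pi_S>0$, and an integer, such that

$$k_S(\omega',\omega)\le q^a\pi_S(\omega)\qquad(\omega,\omega'\in\operatorname{supp}\nu)$$

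Draw $\omega$ from $\nu$ and let the walk take $L$ steps from $S$ to a node $S'$. Lengths never exceed the remaining depth.

A *move* of length $L$ specifies a finite-valued random message $X$, through its law given $(\omega,S')$, and an integer *loss* $\Delta(S',X)\in[0,L]$. It is required that $S'$, the law of $\omega$ given $(S',X)$, and $a+\Delta$ form a state. The *cost* of the move is $I(\omega;X\mid S')$.

The loss $\Delta=L$ is valid for any message, because $k_{S'}\le k_S$ and $\pi_{S'}\ge q^{-L}\pi_S$ along the walk.

Moves can be concatenated, each being applied to the state left by its predecessors. Losses then add. The cost of a concatenation is at most the sum of the expected costs. Indeed, a message is independent of the later walk given $\omega$ and the past, so conditioning on the later walk cannot increase its information about $\omega$. The same holds for conditioning on any function of $\omega$ and the walk.

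Call $\rho\ge\eta$ *attainable* if, for every $\sigma>0$ and all sufficiently large $L$, every state has a move of length $L$ with

$$\text{cost}\le\sigma L,\qquad\mathbb E(\Delta-\rho L)_+\le\sigma L \tag{5}$$

Throughout, thresholds for "sufficiently large" are independent of the kernel system and the state. The empty message shows that $\rho=1$ is attainable.

### C. Revealing the Labels

*Lemma 3:* Every state has a move of length $L$ with $\mathbb E(\Delta-\eta L)_+\le6$ whose message consists of the $L$ labels met by the walk and two integers in $[0,L]$.

*Proof:* Let $S_0,\dots,S_L$ be the walk. Let $\mathcal F_i$ record its first $i$ steps and their labels, and let $\nu_i$ be the law of $\omega$ given $\mathcal F_i$. Given a label, the choice of child is independent of $\omega$. Hence $\nu_{i+1}$ depends only on $\mathcal F_i$ and $Y_{S_i}(\omega)$.

Let $\psi_i$ satisfy Eq. (4) for $(S_i,\nu_i)$, and let $p_i$ be the probability, under the label, of the step from $S_i$ to $S_{i+1}$. With $0/0=0$, define

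$$G_i=\mathbb E_{\nu_{i+1}}\psi_i,\qquad R_i=\frac{k_{S_{i+1}}(\nu_{i+1},\omega)}{p_i\,k_{S_i}(\nu_{i+1},\omega)},\qquad Z_i=\frac{k_{S_i}(\nu_i,\omega)}{q^a\pi_{S_i}(\omega)}$$

Then $\mathbb E[G_i\mid\mathcal F_i]\le1$. Additivity of the kernels gives $\mathbb E[R_i\mid\omega,\mathcal F_i]\le1$. Thus each of the products $G=\prod_iG_i$ and $R=\prod_iR_i$ has mean at most one. Also $Z_0\le1$, and Eq. (4) gives $Z_{i+1}\le rG_iR_iZ_i$. Therefore $Z_L\le r^LGR$.

By Eq. (4) again, on the support of $\nu_L$,

$$k_{S'}(\omega',\omega)\le q^a\,\psi_L(\omega')\,rZ_L(\omega)\,\pi_{S'}(\omega)$$

Reveal the integers $\lceil\log_+\psi_L(\omega)\rceil$ and $\lceil\log_+(rZ_L)\rceil$, each capped at $L$. Their sum, capped at $L$, is a valid loss. It satisfies

$$\Delta\le2+(L+1)\eta+\log_+\psi_L+\log_+G+\log_+R$$

Each of the last three terms has mean at most one. □

### D. Discarding the Labels

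Put $B=4r$. Divide a walk of length $L$, a multiple of $B$, into $B$ equal segments. Let $Y^\alpha$ be the string of labels in segment $\alpha$, and let $Y=(Y^1,\dots,Y^B)$. The dependence among the segments is measured by

$$D=\sum_\alpha H(Y^\alpha\mid S')-H(Y\mid S')$$

The next lemma obtains the benefit of revealing one segment without paying for its labels. Its resampling step resembles the copy construction of Zhang and Yeung [13].

*Lemma 4:* Let $\rho$ be attainable, let $\tau>0$, and let $L$ be a sufficiently large multiple of $B$. Every state with $D\le\tau L$ has a move of length $L$ with

$$\text{cost}\le2B\tau L,\qquad\mathbb E\Delta\le\left(\rho-\frac{\rho-\eta}B+\tau\right)L$$

*Proof:* Put $\sigma=\tau/(2B)$. For each $\alpha$, concatenate $B$ moves, using Lemma 3 on segment $\alpha$ and a move satisfying Eq. (5) on every other segment. Denote the message by $X^\alpha$ and the loss by $\Delta^\alpha$. Generate the $B$ messages independently given the same $(\omega,S')$. For large $L$,

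$$I(\omega;X^\alpha\mid Y^\alpha,S')\le\sigma L,\qquad\mathbb E\left(\Delta^\alpha-\rho L+\frac{\rho-\eta}BL\right)_+\le\sigma L \tag{6}$$

Fix $S'$, and factor $k_{S'}(\omega',\omega)/\pi_{S'}(\omega)=\langle x(\omega'),y(\omega)\rangle$ with vectors in $\mathbb R^r$. By John's theorem [14], a symmetric convex body of dimension at most $r$ lies in a centered ellipsoid that lies in $\sqrt r$ times the body. Apply this to the hull of the points $\pm x(\omega)$, over all $\omega$ compatible with a given value of $X^\alpha$, and thicken the ellipsoid slightly. This gives a positive definite matrix $M_\alpha$, determined by $(S',X^\alpha)$, such that all these $\omega$ satisfy

$$x(\omega)^TM_\alpha^{-1}x(\omega)\le1,\qquad y(\omega)^TM_\alpha y(\omega)\le2r\,q^{2(a+\Delta^\alpha)} \tag{7}$$

The numbers $\operatorname{tr}[M_\alpha(\sum_\beta M_\beta)^{-1}]$ sum to $r$, so fewer than $2r$ of them exceed $1/2$. The same applies to the matrices $M_\alpha^{-1}$. Hence some index satisfies

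$$M_\alpha\preceq\sum_{\beta\ne\alpha}M_\beta,\qquad M_\alpha^{-1}\preceq\sum_{\beta\ne\alpha}M_\beta^{-1} \tag{8}$$

Let $\alpha^*$ be the first such index, $\Delta^*=\max_\alpha\Delta^\alpha$, and $W=(\alpha^*,\Delta^*)$. Draw a fresh sample $\hat X$ from the law of $X^{\alpha^*}$ given $S'$, $W$, and the other $B-1$ messages. The message of the new move is $(W,\hat X)$.

To bound the loss, let $\hat M$ be the matrix belonging to $\hat X$. Any $\omega$ compatible with $(W,\hat X)$ is compatible with some values of the other $B-1$ messages that, together with $\hat X$, produce $W$. Equations (7) and (8) then give

$$x(\omega)^T\hat M^{-1}x(\omega)\le B,\qquad y(\omega)^T\hat My(\omega)\le2rB\,q^{2(a+\Delta^*)}$$

By the Cauchy–Schwarz inequality, $\Delta=\min(L,\Delta^*+\lceil2\log B\rceil)$ is a valid loss. Equation (6) and $B\sigma=\tau/2$ give the stated bound on $\mathbb E\Delta$.

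To bound the cost, condition all information quantities on $S'$, and let the superscript $-\alpha$ denote all indices except $\alpha$. Conditional independence of the messages and Eq. (6) give

$$\begin{aligned}I(X^\alpha;X^{-\alpha})&=I(\omega;X^\alpha)+I(\omega;X^{-\alpha})-I(\omega;X^1,\dots,X^B)\\&\le H(Y^\alpha)+H(Y^{-\alpha})+B\sigma L-H(Y)\\&\le D+\tau L/2\end{aligned}$$

By data processing,

$$I(\omega;W,\hat X)\le H(W)+\sum_\alpha I(X^\alpha;X^{-\alpha}\mid W)\le(B+1)H(W)+\tfrac32B\tau L$$

Because $H(W)\le\log[B(L+1)]$, this is at most $2B\tau L$ for large $L$. □

### E. Proof of the Proposition

It remains to show that Lemma 4 applies on a fixed fraction of the walk, however small $\tau$ is. The argument is an entropy count over scales, in the spirit of Tao's entropy decrement argument [15].

*Lemma 5:* If $\rho$ is attainable, then so is $\rho'=\rho-(\rho-\eta)/(8B^3)$.

*Proof:* Fix $\tau>0$ and put $\sigma=\tau/(2B)$. Take $L_0$ large enough for Eq. (5) and Lemma 4, and put $L_j=B^jL_0$. Define a move $\mathcal M_j$ of length $L_j$ from every state as follows. The move $\mathcal M_0$ satisfies Eq. (5). For $j\ge1$, use Lemma 4 if $D\le\tau L_j$, and otherwise concatenate $B$ moves $\mathcal M_{j-1}$.

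Let $f$ be the expected fraction of the steps of $\mathcal M_j$ that this recursion assigns to Lemma 4. By concatenation,

$$\text{cost}\le(\sigma+2B\tau f)L_j,\qquad\mathbb E\Delta\le\left(\rho-f\frac{\rho-\eta}B+\tau\right)L_j \tag{9}$$

Put $h=H(Y\mid S')/L_j$, so that $0\le h\le2m$. We claim that

$$h+j\tau\left(\tfrac12-2B^2f\right)\le2m \tag{10}$$

This is clear if $j=0$, or if Lemma 4 is used at once, since then $f=1$.

Otherwise, let $X$ be the concatenated message. Let $\bar h$ be the expected average of $h$ over the $B$ constituent moves. The corresponding average of their fractions is $f$. Conditioning reduces entropy, and so

$$\bar hL_j\ge\sum_\alpha H(Y^\alpha\mid S',X)\ge hL_j+D-B\,I(\omega;X\mid S')$$

Using $D>\tau L_j$ and Eq. (9), we get $\bar h\ge h+\tau(\frac12-2B^2f)$. Averaging Eq. (10) for $j-1$ proves it for $j$.

Now fix $j\ge8m/\tau$. Equation (10) forces $f\ge1/(8B^2)$. From every state, $\mathcal M_j$ therefore has cost at most $3B\tau L_j$ and expected loss at most $(\rho'+\tau)L_j$.

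For a larger length $L$, repeat $\mathcal M_j$ and cover the remainder with an empty message. The cost is at most $3B\tau L$. The losses minus their conditional means are martingale differences bounded by $L_j$, and so

$$\mathbb E(\Delta-\rho'L)_+\le\tau L+\sqrt{LL_j}+L_j$$

Since $\tau$ was arbitrary, $\rho'$ is attainable. □

*Proof of the Proposition:* Iterating Lemma 5 from $\rho=1$ yields an attainable $\rho\le9\eta/8$. Take $\sigma=\eta/8$. Bounded values of $J$ are covered by enlarging $C_0$, so assume that Eq. (5) applies with $L=J$ to the state $(\text{root},\nu,0)$.

Then $\mathbb E\Delta\le5\eta J/4$. The cost, at most $\eta J/8$, is the expected relative entropy of the law of $\omega$ given $(v,X)$ with respect to its law given the terminal node $v$. By Markov's inequality, with probability at least $1/2$ this relative entropy is at most $\eta J/2$ and $\Delta\le5\eta J$.

For each $v$ occurring in such an outcome, select one such outcome, and let $A_v$ be the support of $\omega$ given $(v,X)$. Leave the other sets empty. Equation (3) holds because $q^\Delta\le r^{5J}$. The bound on relative entropy implies $\Pr(\omega\in A_v\mid v)\ge r^{-J/2}$, which gives Eq. (2). □

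## IV. Coordination of Hierarchies with Bounded Interfaces

### A. Prices and Scenarios

The coordinator keeps the set $Q_v$ of responses received from $v$ and a polytope $P_v\supseteq K_v$. Initially $P_v$ is the cube with coordinates in $[-1,1]$, and one cycle with zero targets makes $Q_v$ nonempty. If target $\bar y$ yields response $y^\circ$, then $y^\circ$ is added to $Q_v$, and $P_v$ is cut by the valid inequality $\langle\bar y-y^\circ,y-y^\circ\rangle\le0$.

A *price system* is a family of affine functions $s_v(y)=\langle\lambda_v,y\rangle+b_v$ for which $\sum_vs_v(z_v)$ does not depend on $z$. This constant is its *total*. The system is *admissible* if its total is nonpositive and, for all $v$, we have $|\lambda_v|\le1$, $|b_v|\le1$, and $s_v\ge0$ on $Q_v$.

A *scenario* $\omega=(s,\mu)$ consists of an admissible price system and finitely supported distributions $\mu_v$ on $P_v$ whose means agree on every link. These means define a vector $z^\omega$. The *conflict* of the scenario is

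$$\sum_v\mathbb E_{y\sim\mu_v}\,(-s_v(y))_+$$

Let $\Phi$ be the supremum of the conflicts, or zero if there is no scenario. Always $\Phi\le2nd$, and a cycle can only remove scenarios.

*Lemma 6:*

1) If problem (1) is feasible, then some $z$ has $\operatorname{dist}(z_v,\operatorname{conv}Q_v)\le\Phi$ for all $v$.

2) For every scenario $\omega=(s,\mu)$ there is a price system $t^\omega$, of total at most $2\Phi$, with $t^\omega_v\ge|s_v|$ on $P_v$ for all $v$.

*Proof:* For part 1, let $\zeta=\min_z\max_v\operatorname{dist}(z_v,\operatorname{conv}Q_v)$. By separation there are vectors $\lambda_v$ with

$$\sum_v|\lambda_v|\le1,\qquad\sum_v\langle\lambda_v,z_v\rangle\equiv0,\qquad\sum_v\min_{y\in Q_v}\langle\lambda_v,y\rangle=\zeta$$

Subtracting these minima from the functions $\langle\lambda_v,\cdot\rangle$ gives an admissible system of total $-\zeta$. Together with point masses at a solution of problem (1), it forms a scenario of conflict at least $\zeta$.

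For part 2, maximize $\sum_v\mathbb E|s_v|$ over distributions on the vertices of the $P_v$ whose means agree on every link. This linear program is feasible because a scenario exists. Its value is at most $2\Phi$ because $|s_v|=s_v+2(-s_v)_+$. An optimal dual solution is a price system with this total that dominates $|s_v|$ at the vertices of $P_v$. By convexity it does so on all of $P_v$. □

### B. Choice of Targets

The process runs in phases. A phase starts with a number $\Phi_0>\epsilon$ such that $\Phi\le\Phi_0$. A scenario is *serious* if its conflict exceeds $\Phi_0/2$. The phase ends when no serious scenario remains.

Use the clusters of Lemma 1, with $r=3d+1$ and $q=2m$. Put

$$\gamma=\frac{\epsilon}{128\,dn\,(2q)^J},\qquad\Theta=2^{J+3}C_0r^{5J},\qquad\Lambda=2(d+1)\Theta\,[9(d+1)\Theta]^{d+1}$$

For each $v$, partition the cube of triples $(y,\lambda_v,b_v)$ with coordinates in $[-1,1]$ into grid cells of diameter at most $\gamma$. The *weight* $w$ of a cell is the supremum of $(-s_v(y))_+$ over it. For a triple arising from a scenario, $w$ exceeds $(-s_v(y))_+$ by at most $3d\gamma$.

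The *profile* of a scenario lists, for every element $v$ and each of its cells, the probability that $(y,\lambda_v,b_v)$ lies in the cell when $y\sim\mu_v$. Let $\mathcal P$ be the convex hull of the profiles of serious scenarios. A cell is *eliminated* if no remaining scenario gives it positive probability.

*Lemma 7:* For every $p\in\mathcal P$ there are targets such that, after one cycle,

$$\sum_{\text{eliminated cells}}w\,p\ge\Phi_0/\Lambda$$

*Proof:* Write $p$ as a mixture, with distribution $\nu$, over a finite set $\Omega$ of serious scenarios. We first construct a kernel system. Set

$$k_S(\omega',\omega)=\frac1{2\Phi_0}\sum_{v\in S}t_v^\omega(z_v^{\omega'})$$

By Lemma 6 these kernels are nonnegative, additive, and at most one at the root. The variables on links inside $S$ cancel from the sum. What remains is an affine function of at most $3d$ variables, so the rank is at most $r$.

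Let $c(y,s_v)$ equal $-s_v(y)$ if this is at least $\epsilon/(4n)$, and zero otherwise. Put $c_v(\omega)=\mathbb E_{\mu_v}c(y,s_v)$ and $c_S=\sum_{v\in S}c_v$. Then $\Phi_0/4\le\sum_vc_v\le\Phi_0$.

Define the label of $S$ by normalizing the integers $\lfloor2m\,c_{S'}/c_S\rfloor$ over its children $S'$. Their sum lies between $m$ and $2m$. Clusters with $c_S=0$ are never visited and may receive any label. Each step has probability at most $2c_{S'}/c_S$, and hence

$$\pi_v(\omega)\le2^{J+2}c_v(\omega)/\Phi_0 \tag{11}$$

Apply the Proposition, and put $W_v=\sum_{\omega\in A_v}\nu(\omega)c_v(\omega)$. Equations (2), (3), and (11) give

$$\sum_vW_v\ge\frac{\Phi_0}\Theta,\qquad\mathbb E_{y\sim\mu_v^{\omega'}}|s_v^\omega(y)|\le\Theta\,c_v(\omega)\quad(\omega,\omega'\in A_v) \tag{12}$$

Next we find, at each element, a family of prices and points that all conflict with one another. Fix $v$ with $W_v>0$. For $\omega\in A_v$, give the pair $(\omega,y)$ the *mass* $\nu(\omega)\mu_v^\omega(y)c(y,s_v^\omega)$. The total mass is $W_v$.

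Draw $\omega\in A_v$ with probability $\nu(\omega)c_v(\omega)/W_v$, and then draw $y\sim\mu_v^\omega$. Apply Lemma 2 to the affine functions under the resulting law of $y$. By Eq. (12), each normalized price $\hat s^\omega=s_v^\omega/c_v(\omega)$ has its coefficients in $[-\Theta,\Theta]$. The function $\chi=\sum_j|\phi_j|$ has mean at most $d+1$. Consequently, the pairs of positive mass that satisfy

$$-\hat s^\omega(y)\ge\frac{\chi(y)}{2(d+1)} \tag{13}$$

carry mass at least $W_v/2$.

Divide the range of the coefficients into at most $[9(d+1)\Theta]^{d+1}$ cubes of side $1/[4(d+1)]$. Among the pairs satisfying Eq. (13), keep those whose coefficients lie in the cube of greatest mass. Any two kept pairs $(\omega,y)$ and $(\omega',y')$ satisfy

$$\hat s^\omega(y')\le\hat s^{\omega'}(y')+\frac{\chi(y')}{4(d+1)}\le\tfrac12\hat s^{\omega'}(y')$$

Equation (11) and $\pi_v(\omega)\ge q^{-J}$ give $c_v(\omega)/c_v(\omega')\ge(2q)^{-J}/4$. Also $s_v^{\omega'}(y')\le-\epsilon/(4n)$. Therefore

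$$s_v^\omega(y')\le-4d\gamma \tag{14}$$

Finally we choose the target. By the centerpoint theorem [14], the convex hull of the kept points contains a point $\bar y$ such that every closed half-space containing $\bar y$ has at least a fraction $1/(d+1)$ of the kept mass. Send $\bar y$, and let $y^\circ$ be the response.

If $|\bar y-y^\circ|>\gamma$, the new cut eliminates the cell of every kept pair with $\langle\bar y-y^\circ,y-\bar y\rangle\ge0$.

If $|\bar y-y^\circ|\le\gamma$, take any price $\tilde s_v$ from the cell of a kept pair $(\omega,y)$. By Eq. (14), $\tilde s_v(y^\circ)\le s_v^\omega(\bar y)+3\gamma<0$. Since $y^\circ$ joins $Q_v$, the cells of all kept pairs are eliminated.

In both cases, pairs of total mass at least $\Theta W_v/\Lambda$ lie in eliminated cells. Because $w\ge c$, summing over $v$ and using Eq. (12) completes the proof. □

### C. Number of Cycles

*Theorem 1:* For every $d$ and $\delta>0$ there are a constant $C=C(d,\delta)$ and a deterministic coordination process with the following property. Under the assumptions of Sec. II.A, it returns an $\epsilon$-consistent vector, or correctly declares problem (1) infeasible, within

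$$C\,n^\delta\log^2(2/\epsilon)$$

cycles.

*Proof:* Consider one phase. Define the concave, nonnegative function

$$\Psi(p)=\sum_{\text{cells}}w\,p\log_2(1/p)$$

and let $\Psi^*$ be its supremum over $\mathcal P$. Every $p\in\mathcal P$ has $\sum wp\le\Phi_0+3dn\gamma\le2\Phi_0$, and all weights are at most $d+1$.

Let $\Gamma$ be the total number of cells, and put $p_0=[\epsilon/((d+1)\Gamma)]^2$. For entries below $p_0$, use $p\log_2(1/p)\le2\sqrt p$. This gives

$$\Psi^*\le2\Phi_0\log_2(1/p_0)+2\epsilon=O(\Phi_0\log(2n/\epsilon))$$

with a constant depending only on $d$ and $g$.

In each cycle choose $p\in\mathcal P$ with $\Psi(p)\ge\Psi^*-\Phi_0/(2\Lambda)$, and send the targets of Lemma 7. Every $p'$ in the new set $\mathcal P$ belongs to the old one and vanishes on the eliminated cells. Direct calculation on those cells, and concavity on the others, give

$$\Psi^*\ge\Psi\left(\frac{p+p'}2\right)\ge\frac12\left(\Psi(p)+\Psi(p')+\frac{\Phi_0}\Lambda\right)$$

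Thus $\Psi(p')\le\Psi^*-\Phi_0/(2\Lambda)$. The phase therefore ends within $O(\Lambda\log(2n/\epsilon))$ cycles.

Start with $\Phi_0=2nd$ and halve it after each phase. After $O(\log(2n/\epsilon))$ phases, $\Phi\le\epsilon$. If some $z$ has $\operatorname{dist}(z_v,\operatorname{conv}Q_v)\le\epsilon$ for all $v$, return it. It is $\epsilon$-consistent because $\operatorname{conv}Q_v\subseteq K_v$. Otherwise, Lemma 6 shows that problem (1) is infeasible.

It remains to choose $g$. We have $\Lambda=O((2r^5)^{(d+2)J})$, where $r$ is independent of $g$ and $J\le(2\log_2n+2)/g+1$. For $g$ sufficiently large in terms of $d$ and $\delta$, it follows that $\Lambda=O(n^{\delta/2})$. The total $O(n^{\delta/2}\log^2(2n/\epsilon))$ is within the stated bound. □

A hierarchy with $N$ levels has $n\le(d+1)^N$. For fixed $d$, Theorem 1 thus gives $2^{o(N)}\log^2(2/\epsilon)$ cycles.

*Corollary:* Suppose that the at most $d$ variables of the top element include product responses $R$ with targets $T$, where $|T|\le1$, and that problem (1) is feasible. Then $O(n^\delta\log^3(2/\epsilon))$ cycles suffice to find an $\epsilon$-consistent design for which $|R-T|$ exceeds its minimum over exactly consistent designs by at most $2\epsilon$.

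*Proof:* Attach above the top element a dummy element with the set $\{R:|R|\le1,\ |R-T|\le\zeta\}$. Bisect on $\zeta\in[0,2]$ to precision $\epsilon$, applying Theorem 1 at each trial value. □

## V. Hierarchies with Growing Interfaces

Theorem 1 cannot be extended to a bound of the form $n^\delta\operatorname{poly}(d,\log(1/\epsilon))$. The construction below makes a hierarchy verify a long computation by recursive subdivision, as in Savitch's theorem [16]. A Reed–Solomon code prevents small inconsistencies from being amplified. Apart from $n$, $d$, and $z$, notation in this section is local to it.

### A. Construction

Take integers $N,k\ge2$ and a prime $p$ between $300kN^2$ and $600kN^2$. Put $T=k^N$. Let $\Sigma$ be the set of polynomials of degree less than $6N$ over $\mathbb F_p$.

For $a\in\Sigma$, let $e(a)\in\mathbb R^{p^2}$ be the unit vector with entries $p^{-1/2}$ at the positions $(j,a(j))$. Distinct polynomials agree on at most a fraction $\beta=6N/p\le1/(50kN)$ of the points. Hence $0\le\langle e(a),e(b)\rangle\le\beta$ for $a\ne b$.

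Each link carries a vector $(u,x,y)\in\mathbb R\times\mathbb R^{p^2}\times\mathbb R^{p^2}$. Write

$$E(a,b)=(1,e(a),e(b)),\qquad D_a(u,x)=u-\langle x,e(a)\rangle$$

The top element has one child. That child is the root of a complete tree of height $N$, whose branches are indexed by $(i,j,c)\in\{1,\dots,k\}\times\mathbb F_p^2$. Fix $a_0\in\Sigma$ and an unknown map $f:\Sigma\to\Sigma$. The achievable sets are as follows:

1) The top element has the set $\{(1,e(a_0),y):|y|\le1\}$.

2) An intermediate element has the convex hull of zero and one generator for each $(b_0,\dots,b_k)\in\Sigma^{k+1}$. The generator equals $E(b_0,b_k)$ on the parent link. On link $(i,j,c)$ it equals $E(b_{i-1},b_i)$ if $b_{i-1}(j)=c$, and zero otherwise.

3) A bottom element has the subset of $U=\{(u,x,y):|x|\le u,\ |y|\le u\le1,\ y\ge0\}$ on which

$$D_{f(a)}(u,y)\le4D_a(u,x)\quad\text{for all }a\in\Sigma \tag{15}$$

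The bottom set contains zero and every $E(b,f(b))$. By induction, a subtree of height $h$ can realize zero and every $E(b,f^{k^h}(b))$ on its parent link. The problem is therefore feasible. Dividing all variables by $p$ puts every set in the unit ball.

### B. Lower Bound

*Lemma 8:* Before this division, any $z$ that is consistent within $\epsilon'=1/(135T)$ determines $f^T(a_0)$, by a rule independent of $f$.

*Proof:* Put $\theta=1+5\beta$ and $\epsilon_h=[24(k\theta^k)^h-18]\epsilon'$. We show that the parent link of an element of height $h$ satisfies

$$D_{f^{k^h}(a)}(u,y)\le4D_a(u,x)+\epsilon_h\quad\text{for all }a \tag{16}$$

The difference of the two sides is $6$-Lipschitz in $(u,x,y)$. The case $h=0$ thus follows from Eq. (15).

For $h\ge1$, replace the variables of the element by the nearest point of its set. Its child links then satisfy Eq. (16) for $h-1$ with error $\xi=\epsilon_{h-1}+6\epsilon'$. Write the point as a nonnegative combination of generators. Put $a^i=f^{ik^{h-1}}(a)$, and let $\mu_i$ be the total coefficient of the generators with $b_i\ne a^i$.

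On link $(i,j,a^{i-1}(j))$, the quantity $D_{a^i}(u,y)$ is at least $(1-\beta)(\mu_i-\mu_{i-1})$. The quantity $D_{a^{i-1}}(u,x)$ on that link, averaged over $j$, is at most $\beta\mu_{i-1}$. Hence

$$(1-\beta)(\mu_i-\mu_{i-1})\le4\beta\mu_{i-1}+\xi$$

It follows that $\mu_i\le\theta(\mu_{i-1}+\xi)$, and so $\mu_k\le\theta^k(\mu_0+k\xi)$. On the parent link, $D_{a^k}(u,y)\le\mu_k$ and $\mu_0\le\theta D_a(u,x)$. Since $\theta^{k+1}\le4$ and $k\theta^k\xi+6\epsilon'\le\epsilon_h$, Eq. (16) holds for $z$.

Now project the top link onto the top set. Since $\theta^{kN}\le\exp(0.1)$, the resulting $y$ satisfies

$$\langle y,e(f^T(a_0))\rangle\ge1-27T\epsilon'=4/5$$

No second polynomial can satisfy this inequality, because $|y|\le1$ and $|e(a)+e(b)|<3/2$ for $a\ne b$. □

*Lemma 9:* The response of a bottom element can be computed from at most one value of $f$, at an argument determined by the target.

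*Proof:* On $U$ we have $D_{f(a)}(u,y)\le u$. Constraint $a$ in Eq. (15) can thus be violated or active only where $\langle x,e(a)\rangle\ge3u/4$. For distinct $a$, these regions meet only at zero, which is feasible.

Project the target onto $U$. If the result is zero or lies in none of the regions, it is the response. Otherwise it lies in the region of exactly one $a$. Evaluate $f(a)$, and project the target onto the subset of $U$ satisfying constraint $a$. The result either is unchanged or makes that constraint active. It therefore lies in the same region and satisfies all the other constraints. □

*Theorem 2:* For every $\delta>0$ there are a constant $c$ and arbitrarily large hierarchies with $d\le(\log_2n)^c$ for which the following holds. Any process, deterministic or randomized, that returns a $1/n$-consistent vector with probability at least $1/2$ on every feasible instance of Sec. II.A needs at least $n^{1/3-\delta}$ cycles in the worst case.

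*Proof:* In the construction, $135pT\le n\le2(kp^2)^N$. By Lemma 8, a $1/n$-consistent vector of the scaled problem determines $f^T(a_0)$. By Lemma 9, a cycle amounts to at most $n$ simultaneous evaluations of $f$.

We finish with the usual round-by-round argument for parallel oracles [10, 11]. Choose $a_1,\dots,a_T$ uniformly at random, distinct from each other and from $a_0$. Let $f(a_{i-1})=a_i$ for $1\le i\le T$, and let $f=a_0$ elsewhere.

Suppose that a process uses fewer than $T$ cycles. Consider a modified run in which cycle $i$ is answered using the map that agrees with $f$ on $a_0,\dots,a_{i-1}$ and equals $a_0$ elsewhere. For fixed random choices of the process, the arguments evaluated in cycle $i$ depend only on $a_1,\dots,a_{i-1}$. The output depends only on $a_1,\dots,a_{T-1}$.

The modified and actual runs agree unless an argument in some cycle $i$ is one of $a_i,\dots,a_{T-1}$. The probability that this happens, or that the modified run identifies $a_T$, is at most

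$$\frac{nT^2}{p^{6N}-T}\le\frac{2p^{5N}}{p^{6N}-p^N}<\frac12$$

At least $T$ cycles are therefore needed.

Take $k=N^\ell$ with $\ell$ fixed. Then $d=(kp^2+1)(2p^2+1)$ is polynomial in $N\le\log_2n$, and $\log T/\log n\to\ell/(3\ell+4)$ as $N\to\infty$. A sufficiently large $\ell$ proves the theorem. □

## VI. Conclusions

A convex hierarchy whose elements share a bounded number of variables can be coordinated to high accuracy in a number of cycles subexponential in its depth, regardless of conditioning. The tree enters the proof through one fact: it splits repeatedly into clusters with small interfaces, so that the interaction between designs and prices has low rank at every scale. With polylogarithmic interfaces, a fixed power of the number of elements is necessary.

Three questions remain open. It is not known whether the factor $n^\delta$ in Theorem 1 can be made polylogarithmic, or whether the bound can be achieved by a computationally efficient coordinator. The interface size at which polynomial growth begins is also undetermined.
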